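# The spectrum of the correlation kernel for hermitian matrices in an external field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\times N$ hermitian matrices with weight $\exp(-N\operatorname{tr}(V(M)-AM))$, where $V$ is locally bounded with superlinear growth and $A$ is any hermitian matrix. The determinant formulae are shown to survive the insertion of a phase $e^{i\operatorname{tr}\theta(M)}$ whenever the total variation of $\theta$, including its jump at infinity, is less than $2\pi$. Consequently the spectrum of the non-symmetric kernel on a union of $m$ intervals lies in the region from which $[0,1]$ is seen under an angle of at least $\pi/m$. Both bounds are optimal and independent of $N$, $V$ and $A$. On one proper interval the nonzero eigenvalues are real and simple. For bounded $A$ and a fixed confining $C^2$ potential with polynomially bounded second derivative, we deduce two asymptotic laws in the bulk: the Landau–Widom law for these eigenvalues, on intervals longer than $N^{-1+\gamma}$, and the value $\pi^{-1}\log N$ for the largest fluctuation of the counting function.

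## 1. Introduction.

The energy levels of a complex quantum system are often modelled by the eigenvalues of a random matrix, and many questions about them amount to counting levels in a window. When the correlation functions are determinants of a single kernel, the answer is encoded in the spectrum of that kernel restricted to the window. This spectrum is well understood for symmetric kernels. An external field destroys the symmetry.

We work with hermitian $N\times N$ matrices and the probability measure
$$Z^{-1}\exp\big(-N\operatorname{tr}V(M)+N\operatorname{tr}AM\big)\,dM .\tag{1.1}$$
Throughout, $A$ is hermitian and $V$ is *admissible*: real, measurable, locally bounded, with $V(x)/|x|\to\infty$ as $|x|\to\infty$. Let $R_n$ be the $n$-point function of the eigenvalues, of total mass $N!/(N-n)!$. For polynomial $V$, Zinn-Justin [1], extending the gaussian result of Brézin and Hikami [2], proved that
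$$R_n(\lambda_1,\dots,\lambda_n)=\det\big(K(\lambda_j,\lambda_k)\big)_{j,k\le n},\tag{1.2}$$
where $K$ is a projector of rank $N$, in general not orthogonal. If $n_B$ is the number of eigenvalues in a set $B$ and $K_B=1_BK1_B$, then
$$\mathbf E\,\zeta^{n_B}=\det\big(1+(\zeta-1)K_B\big).\tag{1.3}$$

Formula (1.2) has since become part of the theory of biorthogonal ensembles [3] and of multiple orthogonal polynomials [4]. The short distance limit of $K$ was studied in [5], and established by Riemann–Hilbert methods for special sources, for instance in [6,7]. Less is known about $K_B$ as an operator. A hermitian correlation kernel has its spectrum in $[0,1]$ on every set, so that $n_B$ is distributed as a sum of independent Bernoulli variables [8,9]. Non-symmetric kernels can have complex eigenvalues [10], and the positivity of the coefficients in (1.3) only excludes zeros from the shrinking sector $|\arg\zeta|<\pi/N$.

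Our purpose is to extend (1.2) to complex potentials, and thereby to locate the spectrum of $K_B$ uniformly in $N$. For a real function $\theta$ of bounded variation on $\mathbb R$ put
$$\|\theta\|=\mathrm{TV}(\theta)+|\theta(+\infty)-\theta(-\infty)| .$$

**Theorem 1.** *If $\|\theta\|<2\pi$, then $\mathbf E\,e^{i\operatorname{tr}\theta(M)}\ne0$. The model with potential $V-i\theta/N$ can thus be normalized, its kernel exists, and (1.2) holds for it. The constant $2\pi$ cannot be increased, even if $\sup|\theta|$ is required to be less than any given positive number.*

Let $\Lambda_m$ consist of $0$, $1$ and the points $\kappa$ with $|\arg(1-1/\kappa)|\ge\pi/m$, the argument being taken in $[-\pi,\pi]$. Thus $\Lambda_1=[0,1]$, and $\Lambda_2$ is the disc with diameter $[0,1]$.

**Theorem 2.**

*(a) If $B$ is a union of $m$ intervals, the spectrum of $K_B$ lies in $\Lambda_m$.*

*(b) If $J\neq\mathbb R$ is an interval of positive length, $K_J$ has $N$ simple nonzero eigenvalues $0<\kappa_1<\dots<\kappa_N<1$. Hence $n_J$ is distributed as a sum of independent Bernoulli variables with parameters $\kappa_j$.*

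*(c) As $V$, $A$ and $B$ vary, the eigenvalues in (a) are dense in $\Lambda_m$. It suffices to take $N=m$ and $V$ polynomial.*

These exact statements also control the large $N$ limit.

**Theorem 3.** *Let $V\in C^2(\mathbb R)$ be fixed, with $V''$ of at most polynomial growth and $V'(x)\to\pm\infty$ as $x\to\pm\infty$. Let $\|A\|$ be bounded as $N\to\infty$, and suppose that $N^{-1}R_1(x)dx$ converges weakly, as it always does along a subsequence. Then the limit has a continuous density $\rho$.*

*Fix a compact set $\Sigma\subset\{\rho>0\}$ and $\gamma>0$. Let $J=J_N$ have both endpoints in $\Sigma$ and length $|J|\ge N^{-1+\gamma}$, and put $\ell=\log(N|J|)$.*

*(a) For fixed $0<\alpha<\beta<1$,*
$$\#\{j:\alpha<\kappa_j<\beta\}=\frac{\ell}{\pi^2}\log\frac{\beta(1-\alpha)}{\alpha(1-\beta)}+o(\ell).$$

*(b) Locally uniformly in the strip $|\operatorname{Im}t|<\pi$,*
$$\log\det\big(1+(e^t-1)K_J\big)=t\operatorname{tr}K_J+\frac{t^2}{2\pi^2}\,\ell+o(\ell).$$

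*(c) Let $n(x)$ be the number of eigenvalues of $M$ above $x$. For each fixed compact interval $I\subset\{\rho>0\}$ of positive length, and for either sign,*
$$\frac1{\log N}\,\sup_{x\in I}\,\pm\big(n(x)-\mathbf E\,n(x)\big)\longrightarrow\frac1\pi\qquad\text{in probability.}$$

Part (a) is the law found by Landau and Widom [11] for the sine kernel. The constant in (c) was obtained by Claeys, Fahs, Lambert and Webb [12] for $A=0$ and analytic, one-cut regular $V$; their result includes the edges. See [13] for Wigner matrices and $\beta$-ensembles, and [14] for mesoscopic fluctuations of the gaussian model with a source. Here $V$ need not be analytic or convex, the number of cuts is unrestricted, and the bounded spectrum of $A$ is arbitrary.

Section 2 recalls the invariant case. Theorems 1 and 2 are proved in section 3, except for their optimality, which follows from the example of section 4. Sections 5 and 6 prove Theorem 3.

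## 2. The case without a field.

Put $w=e^{-NV}$, and let $\mathcal P$ be the space of real polynomials of degree less than $N$. Suppose $A=0$, and let $(p_k)$ be an orthonormal basis of $\mathcal P$ for the weight $w$. For bounded $\phi$, Andréief's identity gives
$$\mathbf E\prod_j\phi(\lambda_j)=\det\Big(\int\phi\,p_kp_l\,w\Big).$$
This vanishes exactly when $\phi p$ is orthogonal to $\mathcal P$ for some complex polynomial $p\ne0$ of degree less than $N$. Testing against $\bar p$ then gives $\int\phi|p|^2w=0$, which is impossible if $\phi$ takes its values strictly on one side of a line through the origin.

So $\mathbf E\,e^{i\operatorname{tr}\theta(M)}\neq0$ as soon as $\sup\theta-\inf\theta<\pi$. The choice $\phi=1_{B^c}+\zeta1_B$ shows that $K_B$ has its spectrum in $[0,1]$ for every Borel set $B$.

In an external field $\bar p$ is no longer an allowed test function, and section 4 will show that both conclusions fail. We shall count sign changes instead.

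## 3. The case of an arbitrary external field.

Let $a_1,\dots,a_N$ be the eigenvalues of $A$. Let $\mathcal E$ be the real span of the functions $x^je^{Nax}$, where $a$ is an eigenvalue and $j$ is less than its multiplicity. By Rolle's theorem, a nonzero element of $\mathcal E$ has at most $N-1$ real zeros, counted with multiplicity.

For bases $(p_k)$ of $\mathcal P$ and $(g_l)$ of $\mathcal E$, the Harish-Chandra–Itzykson–Zuber formula [15] and its confluent limits give an eigenvalue density proportional to
$$\det\big(p_k(\lambda_j)\big)\,\det\big(g_l(\lambda_j)\big)\prod_jw(\lambda_j).\tag{3.1}$$
It is nonzero when the $\lambda_j$ are distinct. Since $Z\neq0$, the bases can be chosen so that $\int p_kg_lw=\delta_{kl}$. The kernel of [1] is then $K(x,y)=\sqrt{w(x)w(y)}\sum_kp_k(x)g_k(y)$, and
$$\mathbf E\prod_j\phi(\lambda_j)=\det\Big(\int\phi\,p_kg_l\,w\Big)=\det\big(1+K(\phi-1)\big).\tag{3.2}$$
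Expanding in powers of $\phi-1$ gives (1.2). This algebra applies equally to the weight $we^{i\theta}$, provided that the matrix $(\int e^{i\theta}p_kg_lw)$ is invertible. By (3.2), that is the non-vanishing asserted in Theorem 1.

We use a classical property of Chebyshev systems [16]. Write $h\perp\mathcal E$ if $\int hgw=0$ for all $g\in\mathcal E$.

**Lemma 1.** *Let $h$ be real, measurable, polynomially bounded and not almost everywhere zero. If $h\perp\mathcal E$, then $h$ changes sign at least $N$ times.*

Otherwise there are $k\le N-1$ points cutting the line into open intervals on which $h$ is alternately $\ge0$ and $\le0$. Form a subspace of $\mathcal E$ in the same way as $\mathcal E$, but from only $k+1$ of the $a_l$. It contains some $g\ne0$ vanishing at these points. These zeros are simple and $g$ has no others. Hence $hg$ has one sign and $\int hgw\ne0$, which proves the lemma.

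**Complex potentials.** The idea is to apply Lemma 1 to all real projections of a complex function. Comparisons of variations of arguments were used for orthogonal polynomials with a complex weight by Baratchart, Küstner and Totik [17].

Suppose that $\mathbf E\,e^{i\operatorname{tr}\theta(M)}=0$. Then $e^{i\theta}p\perp\mathcal E$ for some complex polynomial $p\ne0$ of degree at most $N-1$. Write $p=qr$, where $q$ is a real polynomial and $r$ has no real zero, and put $d=\deg r$. Let $\psi=\theta+\arg r$, with a continuous branch of $\arg r$. For every real $\alpha$,
$$\operatorname{Im}\big(e^{-i\alpha}e^{i\theta}p\big)=q\,|r|\sin(\psi-\alpha)\perp\mathcal E .$$
This function vanishes almost everywhere for at most one $\alpha$ modulo $\pi$. For all other $\alpha$, Lemma 1 shows that $\sin(\psi-\alpha)$ has at least $N-\deg q\ge d+1$ sign changes.

The argument of each linear factor of $r$ is monotone on $\mathbb R$ and changes by $\pm\pi$. So $\arg r$ has total variation at most $\pi d$, and its net change is $\pi j$ with $j\equiv d \pmod 2$.

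Let $\Gamma$ be the continuous real path which runs through the values of $\psi$ in order, with the jumps filled in by segments, and which ends with a segment from $\psi(+\infty)$ to $\psi(-\infty)+\pi j$. The last segment has length $|\theta(+\infty)-\theta(-\infty)|$, so
$$\operatorname{length}(\Gamma)\le\|\theta\|+\pi d .$$
For $\alpha\not\equiv\psi(-\infty)\pmod\pi$, the two end values of $\sin(\Gamma-\alpha)$ have ratio $(-1)^d$. The number of its sign changes is therefore infinite or congruent to $d$ modulo 2. For almost every $\alpha$ this number is at least $d+1$, hence at least $d+2$. Banach's indicatrix formula now gives
$$\operatorname{length}(\Gamma)=\int_0^\pi\#\{s:\Gamma(s)\in\alpha+\pi\mathbb Z\}\,d\alpha\ \ge\ \pi(d+2).$$
Thus $\|\theta\|\ge2\pi$. This proves Theorem 1, apart from optimality.

**The spectrum on $m$ intervals.** By (1.3), an eigenvalue $\kappa\neq0,1$ of $K_B$ gives a zero $\zeta=1-1/\kappa=e^{t+i\alpha}$ of $\mathbf E\,\zeta^{n_B}$. Apply Theorem 1 to the admissible potential $V-t1_B/N$ and to $\theta=\alpha1_B$. Since $\|\theta\|\le2m|\alpha|$, we get $|\alpha|\ge\pi/m$. This is Theorem 2(a).

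**One interval.** The nonzero eigenvalues of $K_J$ are those of the matrix $T=(\int_Jp_kg_lw)$. We have $\det T=\mathbf P(n_J=N)>0$ and $\det(1-T)=\mathbf P(n_J=0)>0$. So there are $N$ of them, all in $(0,1)$, and (1.3) equals $\prod_j(1-\kappa_j+\kappa_j\zeta)$. It remains to prove that a zero $\zeta_0<0$ of this polynomial is simple.

Put $\phi_\zeta=1_{J^c}+\zeta1_J$, and let $x_0$ be a finite endpoint of $J$. Suppose $\phi_{\zeta_0}p\perp\mathcal E$ with $0\ne p\in\mathcal P$. The function $(x-x_0)\phi_{\zeta_0}$ changes sign at most once. If $p(x_0)=0$, then $\phi_{\zeta_0}p$ has at most $N-1$ sign changes, contrary to Lemma 1. Hence such polynomials $p$ span a space of dimension one.

The matrix $(\int\phi_{\zeta_0}p_kg_lw)$ thus has rank $N-1$. Its adjugate is a nonzero multiple of the product of its two null vectors, $p\in\mathcal P$ and $g\in\mathcal E$. Put $u=\operatorname{sign}(\phi_{\zeta_0}pg)$ and
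$$D(\zeta,s)=\det\Big(\int\phi_\zeta\,p_kg_l\,(1+su)\,w\Big).$$
Then $\partial_sD(\zeta_0,0)$ is a nonzero multiple of $\int|\phi_{\zeta_0}pg|w>0$.

If $\zeta_0$ had multiplicity $\nu\ge2$, the nearby zeros of $D(\cdot,s)$ would be $\zeta_0+(cs)^{1/\nu}(1+o(1))$, with $c\neq0$ real and all $\nu$ branches of the root occurring. For small $s$ of a suitable sign, one of them would not be real. This contradicts (a) for the admissible weight $(1+su)w$, and Theorem 2(b) is proved.

## 4. Example: a strong field.

We show that every probability law on $\{0,\dots,m\}$ is a limit of laws of $n_B$, with $N=m$ and $B$ a union of $m$ intervals.

Take $0<\delta<1$ and the pairs of points $x_j^-=j-1+\delta$, $x_j^+=j$, for $1\le j\le m$. Let $\Phi(x)=\max_j(jx-b_j)$, where $b_{j+1}-b_j=j+\delta/2$. At $x_j^\pm$ the maximum is attained by the index $j$ only. Set $Na_j=sj$, and for the moment replace $w(x)dx$ in (3.1) by
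$$e^{-s\Phi}\sum_j\big(\delta_{x_j^-}+c_j\delta_{x_j^+}\big),\qquad c_j>0 .$$
Let $B$ be a union of small intervals around the points $x_j^+$.

As $s\to\infty$, the function $e^{s(jx-b_j-\Phi(x))}$ tends to 1 on the $j$-th pair and to 0 on the others. In the limit each pair carries exactly one particle. The weight of a configuration is its Vandermonde determinant times the product of the $c_j$ over the occupied points $x_j^+$.

Now let $\delta\to0$. The Vandermonde determinant removes the configurations that contain both $x_j^+$ and $x_{j+1}^-$. There remain the $m+1$ configurations $(-,\dots,-,+,\dots,+)$. The one with $n_B=k$ has weight $\Delta_k\,c_{m-k+1}\cdots c_m$, where $\Delta_k>0$ does not depend on the $c_j$. By choosing the $c_j$ we obtain any strictly positive law.

The atoms can be approximated by narrow continuous bumps plus a small multiple of $e^{-x^2}$. Such a weight has the form $Ce^{-x^2-u(x)^2}$ with $u$ continuous, and $u$ can be approximated locally uniformly by polynomials. The moments $\int\phi\,x^ke^{sjx}w$, with $\phi=1_{B^c}+\zeta1_B$, converge in both steps, in the second by dominated convergence. So polynomial potentials suffice.

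If $\zeta\ne0$ and $|\arg\zeta|\ge\pi/m$, the convex hull of $1,\zeta,\dots,\zeta^m$ contains the origin. So $\zeta$ is a zero of the generating function of some law on $\{0,\dots,m\}$. By Hurwitz's theorem it is a limit of zeros of (1.3). This proves Theorem 2(c).

In particular there are zeros $e^{t+i\alpha}$ with $\alpha$ arbitrarily close to $\pi/m$. For the potential $V-t1_B/N$ and the phase $\theta=\alpha1_B$, the average $\mathbf E\,e^{i\operatorname{tr}\theta(M)}$ then vanishes. Here $\|\theta\|=2m\alpha$ is arbitrarily close to $2\pi$, while $\sup|\theta|$ is small for large $m$. This completes the proof of Theorem 1.

## 5. Two inequalities at finite $N$.

For $z,u$ in the upper half-plane define
$$G(z)=(z-M)^{-1},\qquad n(z)=\frac1\pi\sum_j\arg(z-\lambda_j),\qquad L(z,u)=\log\frac{|z-\bar u|^2}{4\operatorname{Im}z\operatorname{Im}u}.$$
The function $n(z)$ is the harmonic extension of the counting function $n(x)$. We write $h=n-\mathbf E\,n$. For a complex variable $X$, $\operatorname{Var}X$ means $\mathbf E|X-\mathbf EX|^2$.

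**Lemma 2.** *There is an absolute constant $C$ such that, for all $N$, all $A$, all admissible $V$ and all real $t$,*
$$\operatorname{Var}\operatorname{tr}G(z)\le\frac1{4(\operatorname{Im}z)^2},\tag{5.1}$$
$$\log\mathbf E\,e^{t(h(z)-h(u))}\le C\,t^2L(z,u).\tag{5.2}$$

Put $Q(z,u)=\det(z-M)/\det(u-M)$. The density (3.1) is a Vandermonde determinant times a second determinant. For such densities Akemann, Strahov and Würfel [18, Theorem 2.3] proved that
$$\det\Big(\frac1{u_j-z_k}\Big)\ \mathbf E\prod_jQ(z_j,u_j)=\det\Big(\frac{\mathbf E\,Q(z_k,u_j)}{u_j-z_k}\Big),$$
provided the points are distinct and the $u_j$ are not real. Take the pairs $(z,u)$ and $(\bar z,\bar u)$, and write $Q=Q(z,u)$. Then
$$\Big(\frac1{|z-u|^2}-\frac1{|z-\bar u|^2}\Big)\mathbf E|Q|^2=\frac{|\mathbf EQ|^2}{|z-u|^2}-\frac{|\mathbf EQ(z,\bar u)|^2}{|z-\bar u|^2}.$$
Dropping the last term gives
$$\mathbf E|Q|^2\le e^{L}\,|\mathbf EQ|^2,\qquad L=L(z,u).\tag{5.3}$$
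As $u\to z$ we have $Q=1+(z-u)\operatorname{tr}G(z)+O(|z-u|^2)$, uniformly in $M$. Since $e^L-1=|z-u|^2/(4\operatorname{Im}z\operatorname{Im}u)$, this proves (5.1). Bounds of this kind for orthogonal polynomial ensembles appear in [19].

To prove (5.2) we use harmonic functions on a zero-free region, in the spirit of [20]. Let $\theta(x)=\arg(z-x)-\arg(u-x)$ and $X=\operatorname{tr}\theta(M)=\pi(n(z)-n(u))$, so that $Q=|Q|e^{iX}$. The function $\theta$ vanishes at infinity, and $\theta'/\pi$ is a difference of two strictly positive probability densities. Hence $\|\theta\|<2\pi$. By Theorem 1,
$$F(\tau)=\log\mathbf E\,e^{\tau(X-\mathbf EX)}$$
is analytic in a strip slightly wider than $|\operatorname{Im}\tau|\le1$.

Multiplying (1.1) by $e^{tX}|Q|^{-1}$ changes $V$ by a bounded function. So (5.3) applies to the new measure. Together with the Cauchy–Schwarz inequality it gives
$$\big(\mathbf E\,e^{tX}\big)^2\le\mathbf E\big[e^{tX}|Q|\big]\ \mathbf E\big[e^{tX}|Q|^{-1}\big]\le e^L\,\big|\mathbf E\,e^{(t+i)X}\big|^2 .$$
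In other words, $\operatorname{Re}F(t\pm i)\ge F(t)-L/2$.

On the real axis $F\ge0$, and in the strip $\operatorname{Re}F(\tau)\le F(\operatorname{Re}\tau)\le2\pi N|\tau|$. By Harnack's inequality, $|\operatorname{Re}F|$ grows at most linearly in $|\operatorname{Im}\tau|\le1$. The Poisson formula for the strip therefore applies. With the probability density $P(s)=1/(2\cosh\frac{\pi s}2)$ it gives
$$F(t)=\int P(s)\operatorname{Re}F(t+s+i)\,ds\ \ge\ (P*F)(t)-L/2 .$$
Iterating, we get $\int F\,P^{*k}\le kL/2$.

By the central limit theorem, $P^{*k}$ gives each of the half-lines $\pm s\ge\sqrt k$ a mass bounded below independently of $k$. Since $F$ is convex with minimum $F(0)=0$, the choice $k=\lceil t^2\rceil$ yields $F(t)\le C(1+t^2)L$. In particular $\operatorname{Re}F\le CL$ on the unit disc. As $F(0)=F'(0)=0$, the Borel–Carathéodory inequality gives $|F(t)|\le CLt^2$ for $|t|\le\frac12$. This proves (5.2).

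## 6. The large $N$ limit.

We now adopt the hypotheses of Theorem 3 and take $A$ diagonal. Constants may depend on $V$, on the bound for $\|A\|$ and on the compact sets involved. The plan is to show that (5.1) is asymptotically an equality at intermediate scales, and that this determines all covariances there. The remaining scales are controlled by (5.2) and Theorem 2(b).

**Integration by parts.** Let $\xi$ be a polynomial or a function $(z-\lambda)^{-1}$, and let $\xi[\lambda,\lambda']$ denote its divided difference. The differential of $M\mapsto\xi(M)$ has eigenvalues $\xi[\lambda_j,\lambda_k]$. Put
$$S_\xi=N\operatorname{tr}\big((V'(M)-A)\xi(M)\big)-\sum_{j,k}\xi[\lambda_j,\lambda_k].$$
Integration by parts along the vector field $\xi(M)$ gives, for smooth $\varphi$ with bounded derivative,
$$\mathbf E\,S_\xi=0,\qquad\mathbf E\big[S_\xi\operatorname{tr}\varphi(M)\big]=\mathbf E\operatorname{tr}(\xi\varphi')(M).\tag{6.1}$$
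Integrating twice gives
$$\mathbf E|S_\xi|^2=N\,\mathbf E\operatorname{tr}(V''|\xi|^2)(M)+\mathbf E\sum_{j,k}\big|\xi[\lambda_j,\lambda_k]\big|^2 .\tag{6.2}$$
The source does not appear in (6.2) because $\operatorname{tr}AM$ has zero Hessian. Integration by parts in the individual entries gives the loop equation
$$\mathbf E\big[(N^{-1}\operatorname{tr}G)\,G\big]=\mathbf E\big[(V'(M)-A)\,G\big].\tag{6.3}$$

For $\xi=\lambda^{2k+1}$, the identity $\mathbf ES_\xi=0$ and Hölder's inequality give
$$\mathbf E\sum_j\lambda_j^{2k}\big(\lambda_jV'(\lambda_j)-\|A\|\,|\lambda_j|-2k-1\big)\le0 .$$
The bracket exceeds 1 outside a compact set. Hence
$$\mathbf E\operatorname{tr}M^{2k}\le C_kN .\tag{6.4}$$
In particular the measures $N^{-1}R_1dx$ are tight. The bound (6.4) persists if $V'$ is changed by a smooth function bounded by 1.

**Rough bounds.** Let $0\le g\le1$, and suppose that each set $\{g>s\}$ is an interval or the complement of one. By Theorem 2(b), $n_{\{g>s\}}$ is a sum of independent Bernoulli variables in law. Since $\operatorname{tr}g(M)=\int_0^1n_{\{g>s\}}ds$, Hölder's inequality gives
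$$\log\mathbf E\,e^{t\operatorname{tr}g(M)}\le(e^t-1)\,\mathbf E\operatorname{tr}g(M),\qquad t\ge0.\tag{6.5}$$
We apply this to the right sides of
$$|n(x+i\eta)-n(x)|\le\sum_j\min\Big(1,\frac\eta{|\lambda_j-x|}\Big),\qquad\Big|n(iN^2)-\frac N2\Big|\le\sum_j\min\Big(1,\frac{|\lambda_j|}{N^2}\Big).\tag{6.6}$$
For $\eta\le\frac12$, their expectations are at most $C\|R_1\|_\infty\,\eta\log(1/\eta)+N\eta$ and $C/N$ respectively.

Take $\xi=1$ in (6.1) and (6.2), with $\varphi$ increasing from 0 to 1. Then $\mathbf ES_1^2\le CN^2$ and $\operatorname{tr}\varphi(M)=\int\varphi'(x)n(x)dx$. The Cauchy–Schwarz inequality gives
$$\|R_1\|_\infty\le CN\sup_x\big(\operatorname{Var}n(x)\big)^{1/2}.$$
To begin with, this shows $\|R_1\|_\infty\le CN^2$. So for $\eta=N^{-3}$ both sums in (6.6) have bounded second moments, by (6.5). Applying (5.2) with $z=x+iN^{-3}$ and $u=iN^2$, we find $\operatorname{Var}n(x)\le C\log N$ for $|x|\le N^2$. The same argument applies to $n(i)$. For $|x|>N^2$ the variance is bounded, by Theorem 2(b) and (6.4). Therefore
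$$\operatorname{Var}n(i)\le C\log N,\qquad\|R_1\|_\infty\le CN\sqrt{\log N}.\tag{6.7}$$

Fix $0<\varepsilon\le\frac14$, and put $\eta_0=N^{-1+\varepsilon}$ and $\eta_1=N^{-\varepsilon}$. For $x\in\Sigma$ define
$$Y(x;a,b)=h(x+ia)-h(x+ib),\qquad Y(x)=Y(x;\eta_0,\eta_1),\qquad U(x)=h(x)-h(i)-Y(x).$$
The remainder $U(x)$ is the sum of three terms:
$$h(x)-h(x+iN^{-1-\varepsilon}),\qquad Y(x;N^{-1-\varepsilon},\eta_0),\qquad h(x+i\eta_1)-h(i).$$
The first has bounded exponential moments, by (6.5)–(6.7). To the other two we apply (5.2), with $L\le2\varepsilon\log N+O(1)$. Hölder's inequality gives, for fixed real $t$ and with an absolute constant $C_0$,
$$\log\mathbf E\,e^{tU(x)}\le C_0\,t^2\varepsilon\log N+O(1).\tag{6.8}$$

**The mean resolvent.** Put $\omega(z)=N^{-1}\mathbf E\operatorname{tr}G(z)$ and $v=-\operatorname{Im}\omega>0$. Let
$$\mathcal D=\{x+i\eta:\ x\in\Sigma,\ \eta_0\le\eta\le\eta_1\},\qquad\delta=N^{-\varepsilon/5}.$$

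**Lemma 3.** *The limiting measure has a continuous density $\rho$. For large $N$ and $z\in\mathcal D$ we have $v(z)\ge c>0$ and $|\omega(z)|\le C$. Moreover $\omega(u)=\omega(z)+O(\delta)$ whenever $|u-z|\le N^{-\varepsilon/2}$ and $\operatorname{Im}u\ge\eta_0/2$.*

Let $x$ lie in a compact subset of $\mathbb R$, and let $|z-x|\le1$ with $\eta=\operatorname{Im}z\ge1/N$. Put $q(\lambda)=V'[x,\lambda]$, $q_l=\mathbf E\,q(M)_{ll}$ and $b_l=V'(x)-a_l$. The numbers $q_l$ and $b_l$ are real and independent of $z$. Since $V'(M)G=V'(x)G-q(M)+(z-x)q(M)G$, equation (6.3) gives
$$(b_l-\omega)\,\mathbf EG_{ll}=q_l+e_l,\tag{6.9}$$
where
$$e_l=\mathbf E\big[(N^{-1}\operatorname{tr}G-\omega)G_{ll}\big]-(z-x)\,\mathbf E\,(q(M)G)_{ll}.$$
By (6.4) we have $N^{-1}\sum|q_l|\le C$. With $\|\cdot\|_2$ the norm of $L^2(\mathbf P)$, (5.1) and (6.4) give
$$\bar e(z):=\frac1N\sum_l|e_l|\le\frac{\|N^{-1}\operatorname{tr}|G|\|_2}{2N\eta}+C|z-x|\big(1+N^{-1}\mathbf E\operatorname{tr}|G|\big).$$

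For an interval $I$ with $|I|\ge1/N$, Theorem 2(b) and (6.7) give $\|n_I\|_2\le CN|I|\sqrt{\log N}$. A dyadic decomposition then gives $\|N^{-1}\operatorname{tr}|G|\|_2\le C\log^2N$, so that
$$\bar e(z)\le C\big(|z-x|+(N\eta)^{-1}\big)\log^2N .\tag{6.10}$$
From (6.9) we also get $v|\omega|\le C+\bar e$. Furthermore $N^{-1}\mathbf E\operatorname{tr}|G|\le(v/\eta)^{1/2}\le1/\eta$. For $z=x+i\eta$ with $N^{-1/2}\le\eta\le1$, these bounds give successively $\bar e\le C$, then $v\le C$, and finally
$$\bar e(x+i\eta)\le C\sqrt\eta .\tag{6.11}$$

We claim that, for fixed $x$ and any $c>0$,
$$v(z),v(u)\ge c\quad\text{and}\quad\bar e(z),\bar e(u)\le s\le1\qquad\Longrightarrow\qquad|\omega(z)-\omega(u)|\le C_c\sqrt s.\tag{6.12}$$
Under these assumptions $c\le|b_l-\omega|\le C_c$ at both points. Since $\operatorname{Im}G_{ll}\le0$, (6.9) implies $q_l\ge-C_c|e_l|$. So both values of $\omega$ satisfy
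$$\omega=\int\frac{d\nu(b)}{b-\omega}+O(s),\qquad\nu=\frac1N\sum_l\max(q_l,0)\,\delta_{b_l}\ge0 .$$
Let $\omega_1,\omega_2\in\{\omega(z),\omega(u)\}$. Subtract the conjugate equation for $\omega_2$ from the equation for $\omega_1$, and divide by $\omega_1-\bar\omega_2$. This gives $\int(b-\omega_1)^{-1}(b-\bar\omega_2)^{-1}d\nu=1+O(s)$ in all four cases. Therefore
$$|\omega(z)-\omega(u)|^2\int\frac{d\nu}{|b-\omega(z)|^2|b-\omega(u)|^2}=\int\Big|\frac1{b-\omega(z)}-\frac1{b-\omega(u)}\Big|^2d\nu=O(s).$$
For small $s$ the integral on the left is bounded below, and otherwise (6.12) is trivial. The claim follows.

By continuity of $v$, (6.12) shows that $\max(v,c)$ varies by at most $C_c\sqrt s$ on any connected set where $\bar e\le s$. With (6.11) we obtain
$$|v(x+i\eta)-v(x+i\eta')|\le c+C_c\,\eta^{1/4},\qquad N^{-1/2}\le\eta'\le\eta\le1 .$$
Let $N\to\infty$, then $\eta\to0$, then $c\to0$. The Poisson integrals of the limiting measure converge locally uniformly, so it has a continuous density $\rho$. Also $v(x+iN^{-1/2})\to\pi\rho(x)$ locally uniformly.

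For $x\in\Sigma$, the connected set $\{|u-x|\le2N^{-\varepsilon/2},\ \operatorname{Im}u\ge\eta_0/2\}$ contains $x+iN^{-1/2}$. On it $\bar e\le\delta^2$ for large $N$, by (6.10). Taking $c=\min_\Sigma\rho$ completes the proof of Lemma 3.

**Intermediate scales.** Define
$$\mathcal C\big(Y(x;a,b),Y(y;a',b')\big)=\frac1{2\pi^2}\log\left|\frac{(a+b'+id)(a'+b+id)}{(a+a'+id)(b+b'+id)}\right|,\qquad d=|x-y|,\tag{6.13}$$
and extend $\mathcal C$ bilinearly.

**Lemma 4.** *Let $X$ be a linear combination of a bounded number of variables $Y(x;a,b)$, with bounded real coefficients, $x\in\Sigma$ and $\eta_0\le a\le b\le\eta_1$. Then $\log\mathbf E\,e^X=\frac12\mathcal C(X,X)+o(1)$, uniformly.*

We have $\partial_\eta n(x+i\eta)=\pi^{-1}\operatorname{Re}\operatorname{tr}G(x+i\eta)$. So, up to a constant, $X=\operatorname{tr}f(M)$ with
$$f(\lambda)=\operatorname{Re}\int\frac{d\sigma(z)}{z-\lambda},\qquad\int\frac{d|\sigma|(z)}{\operatorname{Im}z}\le C\log N,$$
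where $\sigma$ is a real measure on $\mathcal D$.

For $0\le s\le1$, let $\mathbf E_s$ and $\omega_s$ refer to the potential $V-sf/N$. Inequality (5.1) holds for these potentials. So does (6.4), since $|f'|\le C\eta_0^{-1}\log N\le N$. The derivative $N\partial_s\omega_s(u)$ is the covariance of $\operatorname{tr}G(u)$ and $X$, which is $O(\log N/\operatorname{Im}u)$ by (5.1). Hence the estimates of Lemma 3 hold for $\omega_s$.

Let $z,u\in\mathcal D$ with $\eta=\operatorname{Im}z\le\eta'=\operatorname{Im}u$. Write $v=-\operatorname{Im}\omega_s(z)$ and $T(z)=\operatorname{tr}G(z)-N\omega_s(z)$. Let $S(z)$ be $S_\xi$ for $\xi=(z-\lambda)^{-1}$ and the potential $V-sf/N$. By (6.2),
$$\mathbf E_s|S(z)|^2=\eta^{-2}\,\mathbf E_s(\operatorname{Im}\operatorname{tr}G)^2+N\,\mathbf E_s\operatorname{tr}V''(M)|G|^2-s\,\mathbf E_s\operatorname{tr}f''(M)|G|^2 .$$
The first term is $\eta^{-2}(N^2v^2+O(\eta^{-2}))$, by (5.1). The second is $O(N^2/\eta)$, by (6.4) and the identity $\mathbf E_s\operatorname{tr}|G|^2=Nv/\eta$. The third is $O(\eta^{-2}\eta_0^{-1}N\log N)$, because $\mathbf E_s\operatorname{tr}|G(\zeta)|^3\le CN(\operatorname{Im}\zeta)^{-2}$ for $\zeta\in\mathcal D$. Thus
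$$\mathbf E_s|S(z)|^2=\frac{N^2v^2}{\eta^2}\,\big(1+O(\delta)\big).\tag{6.14}$$

For $\zeta=z$ or $\zeta=\bar z$, (6.1) gives
$$\frac1N\,\mathbf E_s[S(\zeta)T(u)]=\frac1N\,\mathbf E_s\operatorname{tr}G(\zeta)G(u)^2=\frac{\omega_s(\zeta)-\omega_s(u)}{(\zeta-u)^2}-\frac{\omega_s'(u)}{\zeta-u},$$
the right side being extended by continuity to $\zeta=u$. Use Lemma 3 and Cauchy's estimates in the disc of radius $\eta'/2$ about $u$. They give $\omega_s'(u)=O(\delta/\eta')$, and they show that the whole expression is $O(\delta/\eta'^2)$ if $|\zeta-u|\le\eta'/4$.

In the other cases $|\zeta-u|\ge\max(\eta'/4,|z-u|)$, and then
$$\frac{|\omega_s(z)-\omega_s(u)|}{|\zeta-u|^2}=O(\delta/\eta'^2).$$
This follows from Lemma 3 if $|z-u|\le N^{-\varepsilon/2}$, and from $|\omega_s|\le C$ and $\eta'\le N^{-\varepsilon}$ otherwise. Since $\omega_s(\bar z)=\omega_s(z)+2iv$, we conclude that
$$\mathbf E_s[S(z)T(u)]=O\Big(\frac{N\delta}{\eta'^2}\Big),\qquad\mathbf E_s\big[\overline{S(z)}\,T(u)\big]=\frac{2iNv}{(\bar z-u)^2}+O\Big(\frac{N\delta}{\eta'^2}\Big).\tag{6.15}$$

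The exact constant in (5.1) now matters. Together with (6.14), and (6.15) at $u=z$, it gives
$$\mathbf E_s\Big|T(z)+\frac{i\,S(z)}{2Nv}\Big|^2\le\frac1{4\eta^2}+\frac1{4\eta^2}-\frac1{2\eta^2}+O\Big(\frac\delta{\eta^2}\Big)=O\Big(\frac\delta{\eta^2}\Big).$$
So in a covariance with $T(u)$ we may replace $T(z)$ by $-iS(z)/(2Nv)$, at a cost $O(\sqrt\delta/\eta\eta')$. By (6.15),
$$\mathbf E_s\big[\operatorname{Re}T(z)\operatorname{Re}T(u)\big]=-\frac12\operatorname{Re}\frac1{(\bar z-u)^2}+O\Big(\frac{\sqrt\delta}{\eta\eta'}\Big).$$
Integrating against $\sigma\otimes\sigma$ gives $\operatorname{Var}_sX=\mathcal C(X,X)+O(\sqrt\delta\log^2N)$. Since $\log\mathbf Ee^X=\int_0^1(1-s)\operatorname{Var}_sX\,ds$, Lemma 4 follows.

**The Fredholm determinant.** Let $x<y$ be the endpoints of $J$, and take $\varepsilon<\gamma$. Then $n_J-\mathbf En_J=X+X'$, where $X=Y(x)-Y(y)$ and $X'=U(x)-U(y)$. By (6.13),
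$$\mathcal C(X,X)=\frac1{\pi^2}\log\frac{\eta_1(\eta_0+|J|)}{\eta_0(\eta_1+|J|)}+O(1)=\frac\ell{\pi^2}+O(1+\varepsilon\log N).$$
Write $F_X(t)=\log\mathbf Ee^{tX}$ and $F=F_{X+X'}$. For conjugate exponents $p,q$ and real $t$, Hölder's inequality gives
$$pF_X(t/p)-\frac pqF_{X'}(-qt/p)\le F(t)\le\frac1pF_X(pt)+\frac1qF_{X'}(qt).$$
Choose $q=\varepsilon^{-1/2}$, and use Lemma 4 and (6.8). For large $N$ we get $|F(t)-t^2\ell/2\pi^2|\le C_t\sqrt\varepsilon\log N$, with $C_t$ independent of $\varepsilon$. As $\ell\ge\gamma\log N$ and $\varepsilon$ is arbitrary, Theorem 3(b) holds for real $t$.

By Theorem 2(b), $F$ is analytic for $|\operatorname{Im}t|<\pi$. Also $F(0)=0$ and $\operatorname{Re}F(t)\le F(\operatorname{Re}t)$. So the functions $F/\ell$ form a normal family, and Vitali's theorem extends the convergence to the strip.

The same use of Hölder's inequality gives, for fixed real $t$ and uniformly in $x\in\Sigma$,
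$$\log\mathbf E\,e^{t(h(x)-h(i))}=\Big(\frac{t^2}{4\pi^2}+o(1)\Big)\log N.\tag{6.16}$$

**The eigenvalues of $K_J$.** Put
$$s_j=\log\frac{1-\kappa_j}{\kappa_j},\qquad\nu_N=\frac1\ell\sum_j\delta_{s_j},\qquad k(s)=\frac{e^s}{(1+e^s)^2}.$$
The $s_j$ are real by Theorem 2(b). By part (b) of Theorem 3, $k*\nu_N=F''/\ell\to\pi^{-2}$ at every real point.

The measures $k\,\nu_N$ have bounded mass. Along a subsequence they converge on $[-\infty,+\infty]$ to $k\,\nu+c_+\delta_{+\infty}+c_-\delta_{-\infty}$, where $\nu$ is a measure on $\mathbb R$. Then
$$(k*\nu)(t)+c_+e^t+c_-e^{-t}=\pi^{-2}\qquad\text{for all real }t .$$
All three terms are nonnegative. So $c_\pm=0$, and $\nu$ gives uniformly bounded mass to unit intervals. The Fourier transform $\pi\xi/\sinh\pi\xi$ of $k$ has no real zero, whence $\nu=\pi^{-2}ds$. This proves Theorem 3(a).

**The largest fluctuation.** Take $\Sigma=I$. We treat $h$; the proof for $-h$ is identical. By (6.7), $h(i)=o(\log N)$ in probability.

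For the upper bound, fix $s>0$. Formula (6.16) with $t=2\pi$ gives
$$\mathbf P\big(h(x)-h(i)>(\pi^{-1}+s)\log N\big)\le N^{-1-2\pi s+o(1)}.$$
Sum this over a grid of $O(N)$ points of $I$, of mesh at most $1/N$ and including the endpoints. Between neighbouring points $n$ is monotone, and $\mathbf En$ changes by $O(\sqrt{\log N})$ by (6.7). The upper bound follows.

For the lower bound we use the multiscale second moment method [21]. Let $\varepsilon=1/r$ with $r\ge4$ an integer, and put $\tau_j=N^{-j\varepsilon}$. Then $Y(x)=\sum_{j=1}^{r-2}Y_j(x)$, where $Y_j(x)=Y(x;\tau_{j+1},\tau_j)$. By (6.13), both $\mathcal C(Y_j(x),Y_j(x))$ and $\mathcal C(Y_j(x),Y(x))$ equal $\frac{\varepsilon}{2\pi^2}\log N+O(1)$.

Fix $0<\chi<1$, put $t=2\pi\chi$, and define
$$W(x)=\frac{e^{tY(x)}}{\mathbf E\,e^{tY(x)}}\ \mathbf 1\Big\{\Big|\frac{Y_j(x)}{\varepsilon\log N}-\frac\chi\pi\Big|\le\frac{1-\chi}{2\pi}\ \text{ for all }j\Big\}.$$
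Lemma 4 and Chernoff's bound, under the measure tilted by $e^{tY(x)}$, give $\mathbf EW(x)\to1$ uniformly.

Let $\mathcal G$ be a grid of spacing $\eta_0$ in $I$. For $x,y\in\mathcal G$ at distance $d$ there are two cases.

* If $d\ge\eta_1$, drop both indicators. Since $\mathcal C(Y(x),Y(y))=O(\eta_1^2/d^2)$, Lemma 4 shows that these pairs contribute at most $1+o(1)$ to the average of $\mathbf E\,W(x)W(y)$ over $\mathcal G^2$.

* Otherwise choose $j$ with $\tau_{j+1}\le d<\tau_j$, or $j=r-2$ if $d=0$. The indicator in $W(y)$ bounds $e^{t(Y_1+\dots+Y_j)(y)}$ by $N^{j\varepsilon(\chi^2+\chi)}$. The remaining part of $Y(y)$ is $Y(y;\eta_0,\tau_{j+1})$, and $\mathcal C(Y(x),Y(y;\eta_0,\tau_{j+1}))=O(1)$. Lemma 4 then gives $\mathbf E\,W(x)W(y)\le CN^{j\varepsilon\chi}$. Such pairs form a fraction $O(N^{-j\varepsilon})$ of $\mathcal G^2$, so they contribute $o(1)$.

Hence the average of $W$ over $\mathcal G$ tends to 1 in $L^2$. With probability tending to one, some $x\in\mathcal G$ therefore satisfies
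$$Y(x)\ge\frac{3\chi-1}{2\pi}\,(1-2\varepsilon)\log N .$$
By (6.8) with $t=\pm\varepsilon^{-1/2}$ and a union bound, $\max_{\mathcal G}|U|\le(C_0+2)\sqrt\varepsilon\log N$ with probability tending to one. Letting $\varepsilon\to0$ and $\chi\to1$ completes the proof of Theorem 3.

## 7. Conclusion.

Without a field, a phase cannot make the partition function vanish if its oscillation is less than $\pi$. With an arbitrary field the oscillation must be replaced by the total variation, and the threshold is $2\pi$. As a result $K$ has the spectral properties of a symmetric kernel on any single interval, while on $m$ intervals its possible eigenvalues are dense in $\Lambda_m$. In particular $K$ cannot in general be replaced by a hermitian kernel, since the zeros of (1.3) depend only on the law of the eigenvalues.

The asymptotic statements of Theorem 3 are of leading order and concern the bulk. We have not determined the constant term in (b), nor treated points where $\rho$ vanishes. For several intervals and a fixed potential, it remains to be seen whether the eigenvalues of $K_B$ approach the real axis as $N\to\infty$.
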